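# Can Smooth Recurrent Networks Count In Real Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReLU recurrent networks can count, and so can LSTMs in the limit of infinite weights. In the same limit, tanh networks and GRUs recognize only regular languages. We show that this separation fails for finite weights. Elman networks with any smooth non-polynomial activation, GRUs and LSTMs all recognize every deterministic real-time one-counter language and every simplified counter language. They take one step per letter, and their margin does not decay with the input length. The GRU and the LSTM need only logarithmically many bits of state. If only the sign of the output is read, then Elman networks and GRUs recognize all real-time counter languages and all Dyck languages. The proofs use a refinement of the usual topology on smooth functions, in which an approximation must be exact at finitely many points. Conversely, analytic networks with bounded state can produce exact labels only for regular languages.

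## 1 Introduction

Counting is the standard test for telling recurrent architectures apart. A network reads a word, one letter per step, and must decide whether it has the form $a^nb^n$, or whether its brackets are balanced. Weiss, Goldberg and Yahav (2018) showed that ReLU networks and LSTMs with saturated gates can implement counters, and argued that tanh networks and GRUs cannot do so with limited precision. Merrill (2019) and Merrill et al. (2020) proved this hierarchy for *saturated* networks, whose weights are sent to infinity, and left the unsaturated case open.

To our knowledge, it has not been known whether a tanh network, a GRU, or even an LSTM with finite weights can recognize balanced brackets of all lengths in real time. There is a reason to doubt it. A counter needs a zero test, which a ReLU network implements by a compactly supported hat function. No analytic network computes such a function. Its tests and updates are slightly wrong, and the errors can accumulate even while the count stays bounded.

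Kratsios and Zamanlooy (2022) studied this obstruction for feedforward networks. They built the feature that must be reproduced exactly, namely the support, into a refined topology. They then obtained universality in that topology by multiplying an approximation by a mask. Analytic networks are not dense in their topology. We borrow their topological phrasing for a weaker form of exactness, which analytic networks can meet and which turns out to be enough for counting.

Call $\sigma\in C^\infty(\mathbb R)$ *admissible* if it is not a polynomial. Examples are tanh, the sigmoid, GELU and softplus. Let $\mathrm{NN}^\sigma$ be the span of the functions $x\mapsto\sigma(v\cdot x+b)$ on $\mathbb R^d$. In the *anchored topology* $\tau$ of Section 3, an approximation must be close in the usual sense and must also match the target's derivatives exactly at finitely many prescribed points.

**Theorem 1 (Universality in the Anchored Topology).** *If $\sigma$ is admissible, both of the following spaces are $\tau$-dense in $C^\infty(\mathbb R^d)$:*

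1. ***Networks:*** $\mathrm{NN}^\sigma$.
2. ***Exact masks:*** $\{g\in C^\infty(\mathbb R^d):\ x_d\,g(x)\in\mathrm{NN}^\sigma\}$.

This theorem is elementary, and part (1) is essentially classical. The contribution of the paper is what follows from it.

**Counting With a Uniform Margin.** For a language $L$, let $\chi_L$ equal $1$ on $L$ and $-1$ elsewhere. A *decoupled counter language* is one accepted by a finite automaton that monitors several independent one-counter automata (Section 2.2). The class contains $a^nb^n$, $a^nb^nc^n$, Dyck-1 and its shuffles, and the languages of the simplified counter machines of Weiss et al.

**Theorem 2 (Real-Time Counting With Finite Weights).** *Let $L$ be a decoupled counter language, let $\sigma$ be admissible and let $0<\epsilon<1$. There are an Elman network with activation $\sigma$, a GRU and an LSTM, each with one layer and bounded state, whose outputs satisfy*
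$$|\mathrm{out}(w)-\chi_L(w)|\le\epsilon\qquad\text{for every word }w. \tag{1}$$

**Quantitative Counting.** A saturated LSTM uses $\Theta(\log N)$ bits to count to $N$. Our gated networks match this. Let $\mathbb F_p=\{\pm k2^{-j}:k,j\in\{0,\dots,2^p\}\}$, a floating-point format with $2p+O(1)$ bits.

**Theorem 3 (Logarithmic Precision Suffices).** *The GRU and the LSTM in Theorem 2 can be chosen, together with a constant $c$, so that the following holds for all $N$ and all integers $p\ge\log_2(N+1)+c$. If the state is rounded toward zero into $\mathbb F_p$ after every step, then (1) holds for each word, of any length, on which the counters stay at most $N$.*

The weights do not depend on $N$. The order $\log N$ is optimal, since Dyck-1 requires $N+1$ distinct states.

**Recognition by Sign.** Recognition is often defined by the sign of the output alone. Under that convention the counters may interact freely, and a stack can be handled too.

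**Theorem 4 (All Counter Languages and All Dyck Languages).** *Let $L$ be a real-time counter language, or the Dyck language on any number of bracket types. For every admissible $\sigma$ there are an Elman network with activation $\sigma$ and a GRU such that $\mathrm{out}(w)\chi_L(w)>0$ for every word $w$.*

**A Converse: Exact Labels.** Theorem 2 cannot be extended to $\epsilon=0$.

**Proposition 1 (Exact Labels Force Regularity).** *If $\mathrm{out}=\chi_L$ for a GRU, an LSTM, or an Elman network with bounded real-analytic activation, then $L$ is regular. A ReLU Elman network with four neurons has $\mathrm{out}=\chi_L$ for a non-regular $L$.*

### 1.1 Connection to Other Work on Recurrent Networks

The closest result is the Turing universality of sigmoid networks, due to Kilian and Siegelmann (1996). We borrow two of their devices: storing a count as an exponentially small activation, and running two registers in opposite directions so that errors are erased at zero. Their controller is dormant between such events, and their simulation is not in real time. Ours changes state at every letter. Sigmoid automata such as those of Omlin and Giles (1996) can do so with a small error at each step, but here these errors must have a small *sum* over arbitrarily long intervals. Theorem 1 provides this.

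Rodriguez, Wiles and Elman (1999) found counting by contraction and expansion in trained networks, on inputs of limited length. El-Naggar et al. (2022) found that trained counters eventually fail. Korsky and Berwick (2019) recognize Dyck languages with GRUs by allowing infinite weights and nonlinear outputs; Theorem 4 needs neither. Moore (1998) studied polynomial and piecewise linear real-time recognizers. The constructions of Siegelmann and Sontag (1995), whose stack encoding we use, and the nonlinear recurrences of Merrill et al. (2026) are piecewise linear. Bournez, Cohen and Wurm (2026) treat smooth activations for the verification of iterated networks.

### Organization of Paper

Section 2 fixes the models, and Section 3 constructs $\tau$. Section 4 derives the main results from five lemmas, which are proved in the appendix. Section 5 discusses their scope.

## 2 Preliminaries

We write $|\cdot|$ for the $\ell^1$-norm, $\mathbf 1_q$ for a standard basis vector, $[u]_+=\max(u,0)$ and $\operatorname{sig}u=1/(1+e^{-u})$. Scalar functions act coordinatewise. The alphabet $\Sigma$ is a finite set of positive integers.

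### 2.1 Recurrent Networks

On reading $a\in\Sigma$, the three architectures update as follows:
$$
\begin{aligned}
\text{Elman:}\quad&h^+=\sigma(Wh+b_a),\\
\text{GRU:}\quad&h^+=u\odot h+(1-u)\odot\tanh(W(r\odot h)+b_a),\\
\text{LSTM:}\quad&c^+=f\odot c+i\odot\tanh(Wh+b_a),\qquad h^+=o\odot\tanh c^+.
\end{aligned}
$$
Each gate $u,r,f,i,o$ has the form $\operatorname{sig}(W'h+b'_a)$, with its own real weights. The tanh term containing $W$ is the *candidate*. The initial state is fixed, and $\mathrm{out}(w)$ is an affine function of $h$ after reading $w$.

A *block* is a group of neurons. It can *read* any linear function of $h$, except that a GRU candidate reads linear functions of $r\odot h$.

### 2.2 Counter Automata

A *real-time counter automaton* (Fischer, Meyer and Rosenberg, 1968) has finitely many states and finitely many counters in $\mathbb N$, initially zero. Its *view* consists of its state and the set of counters that are zero. The view and the next letter determine a new state and one operation for each counter: add $d\in\{-1,0,1\}$, or reset to zero. A zero counter is never decremented. Acceptance depends on the final view. Integer counters reduce to this model by keeping their signs in the state.

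A *decoupled* automaton consists of one-counter automata $M_1,\dots,M_k$ and a finite automaton called the *monitor*. Each $M_j$ resets exactly on the letters of a fixed, possibly empty, set $R_j\subseteq\Sigma$. At each step the monitor reads the letter and the new views of all the $M_j$. Its final state decides acceptance. Simplified counter machines, whose operations depend only on the current letter, are a special case.

### 2.3 Two Results From Analysis

**(P)** If $\sigma$ is admissible, then $\mathrm{NN}^\sigma$ is dense in $C^\infty(\mathbb R^d)$ for the usual topology, that of uniform convergence of each derivative on compact sets (Pinkus, 1999, Theorem 4.1).

**(F)** The ring of germs of real-analytic functions along a compact cube is Noetherian (Frisch, 1967).

## 3 The Anchored Topology $\tau$

**Definition 1.** The *anchored topology* $\tau$ on $C^\infty(\mathbb R^d)$ is generated by the usual open sets and all sets $\{g:\partial^\alpha g(p)=c\}$.

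A basic neighbourhood of $f$ thus consists of functions that are $C^k$-close to $f$ on a compact set and have the same Taylor polynomial of order $k$ at finitely many points, the *anchors*. We will use the following consequence. If $g-f$ vanishes at $p$ and has small derivative on a convex set containing $p$, then on that set the error at $x$ is a small multiple of $|x-p|$.

*Proof of Theorem 1.* Every linear subspace $V$ that is dense for the usual topology is $\tau$-dense, by Walsh's argument (see Deutsch, 1966). Indeed, let $J:C^\infty(\mathbb R^d)\to\mathbb R^m$ list finitely many distinct derivative evaluations. It is continuous and onto, so $J(V)$ is a dense subspace of $\mathbb R^m$, hence all of it. Choose a linear right inverse $S:\mathbb R^m\to V$. If $g_n\in V$ tends to $f$, then so does $g_n+SJ(f-g_n)$, and its image under $J$ is $Jf$.

Part (1) now follows from (P). For part (2), let $N_n\in\mathrm{NN}^\sigma$ tend to $x_df(x)$. Write $x=(x',x_d)$ and put
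$$g_n(x)=\int_0^1(\partial_dN_n)(x',sx_d)\,ds .$$
Then $g_n\to f$ in the usual topology, and $x_dg_n(x)=N_n(x)-N_n(x',0)$ belongs to $\mathrm{NN}^\sigma$. ∎

## 4 Outline of the Proofs of the Main Results

### 4.1 Establishing Theorems 2 and 3: Counting With a Margin

We first split a counter into two registers, a *source* with value $S$ and a *sink* with value $T$, both initially zero. Each letter causes one *round*.

- If the counter adds $d$, the source receives the command $-2$ and the sink receives the command $\min(S,2)+d$. A command $d'$ changes a value $A$ to $[A+d']_+$. If $S\le1$, we say that the source is *cleared*, and the registers then exchange roles.
- If the counter is reset, both registers are set to zero and are cleared.

Cut the sequence of rounds after each round in which a register is cleared. The pieces are called *sweeps*.

**Lemma 1 (Sweeps).**

1. *The registers sum to the counter.*
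2. *Within a sweep, each register has distinct values at the starts of the rounds.*
3. *Each register is cleared at the end of at least one of any two consecutive completed sweeps.*
4. *A sweep that starts with counter value $n$ has at most $n/2+1$ rounds.*

The next lemma implements a finite control that makes no new error when its analog input is at an anchor.

**Lemma 2 (Controllers).** *Fix one of the three architectures and the following data:*

- *a finite set $Q$ and an element $q_0\in Q$;*
- *finitely many disjoint compact convex sets $J_b\subset\mathbb R^n$, with points $p_b\in J_b$;*
- *a transition rule $\Delta(q,a,b)\in Q$;*
- *a smooth map $\Omega(z,\xi)$ on $\mathbb R^Q\times\mathbb R^n$ that is injective in $\xi$.*

*For every $\delta>0$ there is a block with a linear readout $z\in\mathbb R^Q$, which reads $\Omega(z,\xi)$ and has the following property. Along any run $q_{t+1}=\Delta(q_t,a_{t+1},b_t)$ there are errors $e_t\ge|z_t-\mathbf 1_{q_t}|$, uniformly Lipschitz in the block's state, such that $e_0=0$ and*
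$$e_t\le\tfrac14,\quad\xi_t\in J_{b_t}\quad\Longrightarrow\quad e_{t+1}\le\tfrac12e_t+\delta|\xi_t-p_{b_t}|.$$
*All other blocks can read $z$. In the GRU, $\Omega$ is read by the candidates.*

Register values are stored on a logarithmic scale. Put $\eta=1/100$ and $\Lambda=e^{16/\eta}$, and define the *level* of $x>0$ by $\ell(x)=[-\log_\Lambda x]_+$. Multiplying $x$ by a mask then shifts its level.

**Lemma 3 (Registers).** *Fix an architecture, a map $d:Q\to\{-2,\dots,3\}$ and a set $R\subseteq\Sigma$. There are constants $X\ge1$, $C>0$, $\rho\in(0,\frac14]$ and a block that reads $z$ and stores a number $x$, initially $1$, with the following property. If $x\in(0,X]$ and $|z-\mathbf 1_q|\le\rho$, then $x^+\in(0,X]$ and*
$$
\begin{aligned}
\big|\ell(x^+)-[\ell(x)+d(q)]_+\big|&\le\eta\,2^{-\ell(x)}+C|z-\mathbf 1_q|&&(a\notin R),\\
\ell(x^+)&\le\eta&&(a\in R).
\end{aligned}
$$
*Controllers can read a smooth function $\omega(z,x)$ that is strictly increasing in $x$.*

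*Proof of Theorems 2 and 3.* Consider first one of the one-counter automata, with reset letters $R$.

**Step 1: The discrete system.** Let $A_t\in\mathbb N^2$ be the register values after round $t$. For a round without reset, let $d_t$ be its pair of commands and put $B_t=A_{t-1}$. For reset rounds and for $t=0$, put $d_t=B_t=0$. Then $A_t=[B_t+d_t]_+$ always, and
$$B_{t+1}=[B_t+d_t]_+\quad(a_{t+1}\notin R),\qquad B_{t+1}=0\quad(a_{t+1}\in R).$$

Let $q_t$ record the automaton's view, the roles and $d_t$. Commands are at least $-2$, so $q_t$ and $b_t=\min(B_t,4)$ determine $\min(A_t,2)$. Hence $q_{t+1}=\Delta(q_t,a_{t+1},b_t)$ for some rule $\Delta$.

Say that register $j$ is *refreshed* at time $0$, and at time $t+1$ if $a_{t+1}\in R$ or $B_t^j+d_t^j\le-1$. Put $m_t=2^{-B_t^1}+2^{-B_t^2}$. If $j$ is not refreshed at times $t_1+1,\dots,t_2$, then
$$\sum_{t=t_1}^{t_2}m_t\le10. \tag{2}$$
Indeed, none of rounds $t_1+1,\dots,t_2$ is a reset, and none except possibly the last clears $j$. By Lemma 1(3) they lie in two sweeps. Each sweep contributes at most $4$ by Lemma 1(2), and $m_{t_1}\le2$. If the counter stays at most $N$, then also $t_2-t_1\le N+2$, by Lemma 1(4).

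**Step 2: The network.** Take two register blocks from Lemma 3, with common constants. Define the disjoint intervals
$$I_0=[\Lambda^{-1/4},X],\qquad I_b=[\Lambda^{-b-1/4},\Lambda^{-b+1/4}]\ \ (b=1,2,3),\qquad I_4=[0,\Lambda^{-15/4}],$$
each anchored at its left endpoint. If $x\in(0,X]$ and $|\ell(x)-B|\le\frac14$ for some $B\in\mathbb N$, then $x\in I_{\min(B,4)}$, at distance at most $8X2^{-B}$ from the anchor.

Choose $\delta>0$ with $6\delta\le\rho$ and $(40C+1)\delta\le\frac1{10}$. Apply Lemma 2 with accuracy $\delta/(8X)$ to $\xi=(x^1,x^2)$, the sets $I_b\times I_{b'}$, and the readings $\omega$ of the two registers.

**Step 3: Errors do not accumulate.** Put $\lambda_t^j=|\ell(x_t^j)-B_t^j|$. Suppose $e_t\le6\delta$ and $\lambda_t^1,\lambda_t^2\le\frac14$. Since $2^{1/4}<1.2$, Lemmas 2 and 3 give, with $\nu=0$,
$$
\begin{aligned}
e_{t+1}&\le\tfrac12e_t+\delta m_t+\nu,\\
\lambda_{t+1}^j&\le\eta+Ce_t+\nu&&\text{if $j$ is refreshed at time }t+1,\\
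\lambda_{t+1}^j&\le\lambda_t^j+1.2\,\eta\,m_t+Ce_t+\nu&&\text{otherwise.}
\end{aligned}\tag{3}
$$
The second line uses that $B_t^j+d_t^j\le-1$ forces $[\ell(x_t^j)+d_t^j]_+=0$. To cover rounding, we also allow $\nu>0$ when the counter stays at most $N$ and $(N+3)\nu\le\delta$.

We show by induction that the supposed bounds always hold. They hold at time $0$; assume them up to time $t$. The first line of (3) gives $e_{t+1}\le3\delta+2\delta+\delta$. Let $t_1\le t+1$ be the last refresh time of $j$. Summing that line and using (2),
$$\sum_{s=t_1}^te_s\le2e_{t_1}+20\delta+2\delta\le34\delta .$$
The other two lines now give
$$\lambda_{t+1}^j\le(\eta+6C\delta)+12\eta+34C\delta+\delta\le0.23 ,$$
which completes the induction.

**Step 4: The monitor.** Build these blocks separately for each $M_j$. Apply Lemma 2 once more, to the monitor. Now $\xi$ lists the variables $z,x^1,x^2$ of all the $M_j$, and the sets $J_b$ are products of balls $\{|z-\mathbf 1_q|\le\frac14\}$ and intervals $I_b$. The map $\Omega$ lists the readouts $z$ and the readings $\omega$. By Step 3, the set containing $\xi_t$ and the next letter determine all the new views.

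Since these sets are bounded, we can arrange $e_{t+1}\le\frac12e_t+\epsilon/16+\nu$ for the monitor. Thus $e_t\le\epsilon/4$ whenever $\nu\le\epsilon/16$. The output $2\sum_{q\text{ accepting}}z_q-1$ satisfies (1). Every block has inputs in a compact set, and the state is bounded. This proves Theorem 2.

**Step 5: Rounding.** Rounding a coordinate $v$ with $|v|\le2^p$ changes it by at most $2^{1-p}|v|+2^{-2^p}$. Each $e_t$ therefore changes by $O(2^{-p})$.

In the GRU and the LSTM, a register is a single neuron (see the proof of Lemma 3). Under the induction hypothesis its new level is at most $N+1$, so its coordinates are at least a constant times $\Lambda^{-N-1}$. For large $c$, rounding changes them by a relative amount $O(2^{-p})$. It thus preserves $x\in(0,X]$ and changes the level by $O(2^{-p})$.

In the LSTM, the register's stored $h$ also differs from $\frac12\tanh c$ by a relative amount $O(2^{-p})$. At the next step this changes the controllers by $O(2^{-p})$. It changes the level by $O(2^{-p})$ as well, because $u\mapsto\log\tanh(e^u+b)$ is $1$-Lipschitz for $b\ge0$.

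Hence (3) and the monitor's estimate hold with $\nu=O(2^{-p})$, with a constant independent of $N$. For large $c$ we have $(N+3)\nu\le\delta$ and $\nu\le\epsilon/16$. ∎

### 4.2 Establishing Theorem 4: Recognition by Sign

Near a single anchor, a network agrees with any prescribed polynomial to high order. We exploit this by shrinking the whole state toward that anchor.

**Definition 2.** A *rational system* consists of a point $y_0\in\mathbb R^n$, constants $\Gamma\ge2$ and $\epsilon_0>0$, and maps $R_a=P_a/P_a^0:\mathbb R^n\to\mathbb R^n$. Here $P_a$ and $P_a^0$ are polynomial and $P_a^0\ge1$. A *perturbed run* starts at $y_0$ and satisfies
$$|y_{t+1}-R_{a_{t+1}}(y_t)|\le\epsilon_0\Gamma^{-t}.$$
We require $1+|y_t|\le\Gamma^{t+1}$ along all perturbed runs.

**Lemma 4 (Networks follow rational systems).** *Given a rational system and an admissible $\sigma$, there are an Elman network and a GRU with the following property. On every word, a fixed linear image of $h_t$ equals $\mu_t(1,y_t)$, where $\mu_t>0$ and $(y_t)$ is a perturbed run.*

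**Lemma 5 (Rational recognizers).** *For $L$ as in Theorem 4, there are a rational system and an affine function $\phi$ such that $\phi(y_{|w|})\chi_L(w)>0$ for every perturbed run on every word $w$.*

*Proof of Theorem 4.* Apply Lemma 4 to the system of Lemma 5. The number $\mu_t\phi(y_t)$ is a linear function of $h_t$ and has the required sign. ∎

### 4.3 Establishing Proposition 1: Exact Labels

The argument is a Noetherian one of the kind used in observability theory (Sontag, 1979).

*Proof.* The reachable states lie in a compact cube $K$. For the LSTM, this holds because $h$ is bounded, so the forget gates are bounded away from $1$. Let $y_v(s)$ be the output after reading $v$ from state $s$. It is analytic in $s$.

By (F), the ideal generated along $K\times K$ by all the functions $y_v(s)-y_v(s')$ is generated by those of finitely many words $v_1,\dots,v_m$. So if $\chi_L(wv_i)=\chi_L(w'v_i)$ for all $i$, then $\chi_L(wv)=\chi_L(w'v)$ for all $v$. There are at most $2^m$ Myhill–Nerode classes, and $L$ is regular.

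For the second claim, let $n$ be the number of $a$'s read minus the number of $b$'s. A ReLU network can maintain $h=([n+1]_+,[n]_+,[n-1]_+,[-n]_+)$, since $n=h_2-h_4$. The output $2(h_1-2h_2+h_3)-1$ is $1$ if $n=0$ and $-1$ otherwise. ∎

## 5 Discussion

### 5.1 Why Is A Refined Topology Needed?

An argument using ordinary uniform approximation must tolerate a fixed additive error at each step. Bounded systems that tolerate such errors recognize only regular languages (Casey, 1996; Maass and Orponen, 1998). Two exact features let us avoid this. Masks multiply the register, so its errors are relative to its size. Anchors make the remaining errors proportional to $m_t$, whose sum is bounded by (2).

### 5.2 What Do These Results Leave Open?

We do not obtain a uniform margin for interacting counters or for two bracket types. In our construction, a counter that stays small would keep disturbing a large counter that depends on it. Theorem 4 covers these languages, but its outputs shrink doubly exponentially, and we have not proved it for LSTMs.

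Our weights are large and satisfy exact equations. The results concern expressivity, and are compatible with the hypothesis of Merrill et al. (2020) that the saturated hierarchy describes what training finds.

## Conclusion

With finite weights, tanh networks, GRUs and LSTMs can all count in real time with a uniform margin. GRUs can do so with the same order of memory as saturated LSTMs. The compactly supported zero test of a ReLU network gives it exact labels, which bounded analytic networks cannot match, but it is not needed for counting.

## 6 Appendix: Proofs of the Lemmas

### 6.1 Lemmas Supporting Theorems 2 and 3

*Proof of Lemma 1.* In a round without reset, $T+\min(S,2)+d\ge0$: it is positive if $S\ge2$, and otherwise it equals the new counter value. Since $[S-2]_++\min(S,2)=S$, part (1) follows. In every round of a sweep except the last, $S$ falls by $2$ and $T$ rises by $2+d\ge1$. This gives (2) and (4). A sweep ends either by clearing both registers, or by clearing the source and exchanging roles. This gives (3). ∎

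*Proof of Lemma 2.* Add a dummy letter $0$ with $\Delta(q,0,b)=q_0$. For each triple $\pi=(q,a,b)$ put
$$K_\pi=\{|z-\mathbf 1_q|\le\tfrac14\}\times\{a\}\times J_b,\qquad p_\pi=(\mathbf 1_q,a,p_b).$$
The $K_\pi$ are convex, and their images under $(z,a,\xi)\mapsto(z,a,\Omega(z,\xi))$ are disjoint and compact. Apply Theorem 1(1) coordinatewise to a smooth function equal to $\mathbf 1_\pi$ near the image of $K_\pi$, for each $\pi$. With $\delta'=\min(\delta,1)/12$, we obtain
$$\mathcal N=V\sigma(\Psi),\qquad\mathcal N(p_\pi)=\mathbf 1_\pi,\qquad\mathcal N\text{ is $\delta'$-Lipschitz on each }K_\pi .$$
Here $V$ is a matrix and $\Psi$ is affine in $(z,a,\Omega(z,\xi))$.

Write $v_t=(z_t,a_{t+1},\xi_t)$ and $\pi_t=(q_t,a_{t+1},b_t)$. Fix a triple $\pi_{-1}=(q_0,0,b)$. Define a matrix $E$ by $E\mathbf 1_\pi=\mathbf 1_{\Delta(\pi)}$. Under the lemma's hypotheses, $v_t\in K_{\pi_t}$ and
$$|v_t-p_{\pi_t}|\le e_t+|\xi_t-p_{b_t}|.$$
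It therefore suffices to prove
$$e_{t+1}\le\tfrac14e_t+3\delta'|v_t-p_{\pi_t}|. \tag{4}$$

**Elman networks.** Take $h^+=\sigma(\Psi(v))$, $z=EVh$, $h_0=\sigma(\Psi(p_{\pi_{-1}}))$ and $e_t=|z_t-\mathbf 1_{q_t}|$. Then $e_0=0$ and $z_{t+1}=E\mathcal N(v_t)$, which gives (4).

**GRUs.** Take $\sigma=\tanh$ and constant gates $u=\frac14$, $r=\frac12$. Put $z=E'Vh$, where $E'\mathbf 1_\pi=(4\cdot\mathbf 1_{\Delta(\pi)}-\mathbf 1_q)/3$. With the same formulas for $h_0$ and $e_t$, we have $e_0=0$ and
$$z_{t+1}-\mathbf 1_{q_{t+1}}=\tfrac14(z_t-\mathbf 1_{q_t})+\tfrac34E'\big(\mathcal N(v_t)-\mathbf 1_{\pi_t}\big).$$
Since $\|E'\|\le5/3$, this gives (4).

**LSTMs.** A forget gate cannot vanish, so we make its contribution constant at the anchors. Construct $\mathcal N$ for the admissible activation $\sigma(u)=\frac12\tanh(\frac12\operatorname{sig}u)$. Give each cell the constant candidate $\frac12$, the output gate $\frac12$ and the input gate $\operatorname{sig}\Psi(v)$. For $\kappa\ge0$ put
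$$c_\kappa(v)=\kappa+\tfrac12\operatorname{sig}\Psi(v).$$

The square matrix with columns $\frac12V\tanh c_\kappa(p_\pi)$ is the identity at $\kappa=0$. For small $\kappa>0$, multiply $V$ on the left by its inverse to get $V_\kappa$. Then $\mathcal N_\kappa=\frac12V_\kappa\tanh c_\kappa$ satisfies $\mathcal N_\kappa(p_\pi)=\mathbf 1_\pi$. It tends to $\mathcal N$ in $C^1$ as $\kappa\to0$, so for small $\kappa$ it is $2\delta'$-Lipschitz on each $K_\pi$.

Put $y=V_\kappa h$ and $z=Ey$. Let the forget gate be $\operatorname{sig}(\Theta y)$, where column $\pi$ of $\Theta$ is $\log(2\kappa/\operatorname{sig}\Psi(p_\pi))$. Every coordinate of $\operatorname{sig}(\Theta\mathbf 1_\pi)\odot c_\kappa(p_\pi)$ then equals $\kappa$.

Fix $\theta>0$, independent of $\kappa$, such that $\theta c_\kappa$ is $\delta'$-Lipschitz on each $K_\pi$. Define
$$e_t=|y_t-\mathbf 1_{\pi_{t-1}}|+\theta\,|c_t-c_\kappa(p_{\pi_{t-1}})|.$$
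Starting from $c=c_\kappa(p_{\pi_{-1}})$ and $h=\frac12\tanh c$ gives $e_0=0$.

The pairs $(c,y)$ with $e_t\le\frac14$ form a convex set, bounded uniformly in $\kappa$, on which the coordinates of $y$ sum to at least $\frac34$. All entries of $\Theta$ are $\log\kappa+O(1)$. Hence $(c,y)\mapsto\operatorname{sig}(\Theta y)\odot c$ has Lipschitz constant $O(\kappa^{3/4}|\log\kappa|)$ on this set. It follows that
$$|c_{t+1}-c_\kappa(v_t)|+|y_{t+1}-\mathcal N_\kappa(v_t)|\le o(1)\,e_t\qquad(\kappa\to0),$$
uniformly in $t$. This gives (4) for small $\kappa$. ∎

*Proof of Lemma 3.* Put $\gamma_q=\Lambda^{-d(q)}\in[\Lambda^{-3},\Lambda^2]$, $G=4\Lambda^2$ and $\alpha=\Lambda^{-3}/(2G)$. Choose $v\in\mathbb R^Q$ so that
$$\gamma(z)=\alpha+G\operatorname{sig}(v\cdot z)$$
satisfies $\gamma(\mathbf 1_q)=\gamma_q$ for all $q$. The function $\log\gamma$ is Lipschitz, so replacing $\gamma_q$ by $\gamma=\gamma(z)$ changes a level by at most $C|z-\mathbf 1_q|$. Choose $\rho\le\frac14$ such that $|z-\mathbf 1_q|\le\rho$ implies $\gamma\ge\gamma_q/2$.

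Let $1_R$ be the indicator of $R$, and write $\bar x=\min(x,1)=\Lambda^{-\ell(x)}$. We use $u/(1+u)\le\tanh u\le\min(u,1)$ for $u\ge0$.

**GRUs.** Take $X=1$ and one neuron $x$ with update gate $\alpha$ and reset gate $r=\operatorname{sig}(v\cdot z)$:
$$x^+=\alpha x+(1-\alpha)\tanh\Big(\frac{Grx}{1-\alpha}+1_R(a)\Big).$$
Other candidates can read $\omega=rx$. Clearly $x^+\in(0,1]$, and $x^+\ge\frac13$ if $a\in R$.

If $a\notin R$, put $y=\gamma x$. The argument of tanh is at most $2y$, so $y/(1+2y)\le x^+\le\min(y,1)$. Since $\gamma\le\Lambda^3$,
$$|\log x^+-\log\min(y,1)|\le2\min(y,1)\le2\min(\Lambda^{3-\ell(x)},1)\le16\cdot2^{-\ell(x)}.$$
Dividing by $\log\Lambda=16/\eta$ gives the claim.

**LSTMs.** Take $X=2G$ and one cell with forget gate $\alpha$, output gate $\frac12$, candidate $\tanh(2Gh+1_R(a))$ and input gate $\operatorname{sig}(v\cdot z+2\|v\|_\infty1_R(a))$. Put $x=Gc$ and $\omega=h=\frac12\tanh(x/G)$. Then $0<x^+\le2\alpha G+G\le X$. If $a\in R$, the input gate is at least $\frac12$, so $x^+\ge1$.

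If $a\notin R$, then
$$x^+=\alpha x+(\gamma-\alpha)\psi(x),\qquad\frac{x}{1+2x}\le\psi(x):=\tanh\big(G\tanh(x/G)\big)\le\bar x .$$
For $x\le1$ this gives $\gamma x/(1+2x)\le x^+\le\gamma x$. For $1\le x\le X$ it gives $\gamma/3\le x^+\le\Lambda^{-3}+\gamma\le3\gamma$. In both cases $|\log x^+-\log(\gamma\bar x)|\le2\bar x$, which implies the claim.

**Elman networks.** Take $X=2G$. Apply Theorem 1(2), with anchors $(\mathbf 1_q,0)$, to a smooth function equal to $\gamma_q/(1+x)$ on each set $\{|z-\mathbf 1_q|\le\frac14\}\times[0,X]$. The target is bounded away from zero there. We obtain $g$ such that $xg(z,x)\in\mathrm{NN}^\sigma$ and, on these sets, $g>0$ and
$$\Big|\log g(z,x)-\log\frac{\gamma_q}{1+x}\Big|\le|z-\mathbf 1_q|+\frac xX .$$

By Theorem 1(1), $1_R$ is the restriction of a network to $\Sigma$. So $x^+=xg(z,x)+1_R(a)$ is computed by one block, with $\omega=x$ as a nonzero linear readout. Choose its initial state so that $x=1$.

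We have $0<x^+\le e^{5/4}\Lambda^2+1\le X$. If $a\in R$, then $x^+\ge1$. Otherwise $|\log x^+-\log(\gamma_q\bar x)|\le2\bar x+|z-\mathbf 1_q|$, which implies the claim. ∎

### 6.2 Lemmas Supporting Theorem 4

*Proof of Lemma 4.* Let $D\ge2$ bound the degrees of all $P_a$ and $P_a^0$. For $U=(\mu,Y)$, the map
$$H_a(U)=\mu^D\big(P_a^0(Y/\mu),P_a(Y/\mu)\big)$$
is a homogeneous polynomial of degree $D$. Theorem 1(1), with anchors $(0,a)$, gives maps $F_a(U)=V\sigma(WU+b_a)$ with Taylor polynomial $H_a$ of order $D$ at $0$. Thus, for some $C$ and all $|U|\le1$,
$$|F_a(U)-H_a(U)|\le C|U|^{D+1},\qquad|F_a(U)|\le C|U|^2. \tag{5}$$

In the Elman network $h^+=\sigma(WVh+b_a)$, the vector $U=Vh$ evolves by $F_a$. Appending pairs of identical neurons with opposite output weights makes $V$ onto, so $U_0$ can be prescribed. For the GRU, set all gates to $\frac12$ and use candidate weights $2WV$. This gives $F_a(U)=\frac12U+\frac12V\tanh(WU+b_a)$, and prescribing the Taylor polynomial $2H_a(U)-U$ for the tanh network again yields (5).

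Start at $U_0=\mu_0(1,y_0)$, with $\mu_0>0$ small. Suppose that $y_0,\dots,y_t$ is a perturbed run and $U_t=\mu_t(1,y_t)$, with $0<\mu_t\le\mu_0\Gamma^{-(D+3)t}$. Then $|U_t|\le\mu_t\Gamma^{t+1}\le1$. By (5),
$$U_{t+1}=\mu_t^D\big(P_a^0(y_t)+\zeta_0,\ P_a(y_t)+\zeta\big),\qquad|\zeta_0|+|\zeta|\le C\mu_0\Gamma^{D+1-2t}\le\tfrac12 .$$
Hence $\mu_{t+1}>0$. Appending an exact step to a perturbed run gives a perturbed run, so $1+|R_a(y_t)|\le\Gamma^{t+2}$. Therefore
$$|y_{t+1}-R_a(y_t)|=\frac{|\zeta-\zeta_0R_a(y_t)|}{P_a^0(y_t)+\zeta_0}\le2C\mu_0\Gamma^{D+3-t}\le\epsilon_0\Gamma^{-t}.$$
Finally, $\mu_{t+1}\le C\mu_t^2\Gamma^{2t+2}\le\mu_0\Gamma^{-(D+3)(t+1)}$. All the smallness conditions on $\mu_0$ are independent of $t$. ∎

*Proof of Lemma 5.* **Counter languages.** Split each of the $k$ counters as in Lemma 1, obtaining registers $A^1,\dots,A^{2k}$. Let $q$ record the view and the roles, and let $\pi=(q,b)$ with $b_j=\min(A^j,2)$. Then $\pi$ and the letter $a$ determine the next $q$, written $\Delta_a(\pi)$. They also determine each update
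$$A^j\mapsto r_{\pi,a}^jA^j+d_{\pi,a}^j,\qquad r^j_{\pi,a}\in\{0,1\},\quad|d^j_{\pi,a}|\le3,$$
where both coefficients are zero when register $j$ is cleared.

Use variables $(z,x,\theta)$, starting at $(\mathbf 1_{q_0},0,T)$ for a large constant $T$. Define
$$\psi_b^j=\frac1{1+\theta^6(x^j-b)^6}\ \ (b=0,1),\qquad\psi_2^j=1-\psi_0^j-\psi_1^j,\qquad g_\pi=z_q\prod_j\psi_{b_j}^j .$$
With $\varphi(u)=3u^2-2u^3$, the update is
$$z_{q'}^+=\varphi\Big(\sum_{\Delta_a(\pi)=q'}g_\pi\Big),\qquad(x^j)^+=\sum_\pi g_\pi\big(r_{\pi,a}^jx^j+d_{\pi,a}^j\big),\qquad\theta^+=\theta+1 .$$
The cube of the product of the denominators of all $\psi_0^j,\psi_1^j$ is a common denominator, and it is at least $1$.

Put $T_t=T+t$. With $\epsilon_0=T^{-6}$ and $\Gamma\ge64$, the perturbation at step $t+1$ is at most $T_t^{-6}$. In particular $|\theta_t-T_t|\le1$. We prove by induction that
$$|z_t-\mathbf 1_{q_t}|\le2T_t^{-6},\qquad|x_t^j-A_t^j|\le T_t^{-2}. \tag{6}$$
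The implied constants below depend only on the automaton.

Under (6), $\theta_t|x_t^j-b|$ is at most $2/T_t$ if $A_t^j=b$, and at least $T_t/4$ otherwise. So $g_\pi$ is within $O(T_t^{-6})$ of $1$ for the true $\pi$, and of $0$ for the others. Since $\varphi$ fixes $0$ and $1$ with zero derivative, the next error in $z$ is at most $O(T_t^{-12})+T_t^{-6}\le2T_{t+1}^{-6}$.

Since $A_t^j\le t$, the error in $x^j$ grows by $O(T_t^{-5})$, and the old error is discarded when $j$ is cleared. Let $t_1\le t+1$ be the last round that cleared $j$, or $0$ if there is none. The error at time $t+1$ is then $O(T_{t_1}^{-4})$.

By Lemma 1, the rounds after $t_1$ lie in two sweeps, and a sweep starting after round $s$ has at most $s/2+1\le T_s$ rounds. Hence $T_{t+1}\le4T_{t_1}$, and (6) follows for large $T$. The state grows linearly, so a large $\Gamma$ satisfies Definition 2. Take $\phi=2\sum_{q\text{ accepting}}z_q-1$.

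**Dyck languages.** Number the bracket types $1,\dots,k$ and put $\beta=4k+1$. Use variables $(x,f,o)$, starting at $(0,0,1)$. Let $\hat x=(x+4i)/\beta$ on an opening bracket of type $i$, and $\hat x=\beta x-4i$ on a closing one. With $v=10f^2+(\hat x/2)^{12}$, the update is
$$x^+=\hat x,\qquad f^+=\frac v{1+v},\qquad o^+=1-v-(\beta\hat x/2)^2 .$$
Take $\epsilon_0=\beta^{-3}/100$. Along perturbed runs, $|x_t|\le(2\beta)^t$ and $|f_t|\le2$. Hence a large $\Gamma\ge2\beta$ satisfies Definition 2.

Let $x_t^*$ be the unperturbed value. On a legal prefix with stack $i_1,i_2,\dots$, listed from the top, $x_t^*=\sum_m4i_m\beta^{-m}\in[0,1)$. This is $0$ for the empty stack and at least $4/\beta$ otherwise. At the first illegal closing bracket, $|x_t^*|\ge3$.

Let $n_t$ be the number of opening brackets minus the number of closing ones. Exact steps preserve $\beta^{n_t}|x_t-x_t^*|$. Perturbations add at most $\sum_t\beta^{t+1}\epsilon_0\Gamma^{-t}\le2\beta\epsilon_0$ to it in total. Up to and including the first illegal bracket we have $n_t\ge-1$, so both $x_t$ and the value $\hat x$ producing it are within $1/(50\beta)$ of $x_t^*$.

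On legal prefixes, $|\hat x|\le5/4$. By induction $v\le0.03$ and $|f|\le1/20$, so $o$ is positive for the empty stack and negative otherwise. At the first illegal bracket, $|\hat x|\ge11/4$, so $v\ge5$. From then on $f\ge3/4$, $v\ge5$ and $o<0$. Take $\phi=o$. ∎
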